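# Change Points at the Detection Threshold in Reduced Rank High Dimensional VAR Models: Multiplicative Chaos and a Critical Rank of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learned about the date of a low rank change in a high dimensional vector autoregression (VAR) when the jump lies on the spectral detection threshold. The answer depends on the number $m$ of singular values of the normalized jump that reach the threshold. If $m=1$, the posterior distribution of the date converges to a normalized Gaussian multiplicative chaos. The change can then be neither detected nor dated consistently, and the best limiting probability of dating it to within $\delta T$ is $\delta^{1/4+o(1)}$. It can nevertheless be confined to a scattered set of $o(T)$ dates. If $m\ge2$, the change can be both detected and dated. We also find the exact limiting accuracy everywhere below the threshold, and show that it behaves in three different ways near the threshold, for $m=1$, $m=2$ and $m\ge3$. The results allow any dimension $p\to\infty$ with $p=o(T)$ and any uniformly stable background matrix.

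## 1 Introduction

VAR models with a low rank plus sparse transition matrix are used for economic panels and brain recordings (Basu et al., 2019). Bai, Safikhani and Michailidis (2021), hereafter BSM, allow the two components to change at unknown dates. Consider a low rank jump of spectral norm $v_L$ at distance $\Delta_T$ from the ends of the sample. Their guarantee requires $\Delta_Tv_L^2$ to exceed a multiple of $d\log(p\vee T)+r(p\vee\log T)$, where $d$ is the sparsity and $r$ the rank. For purely low rank matrices of bounded rank and $p\lesssim\sqrt T$, Enikeeva et al. (2023) show that $\Delta_Tv_L^2\asymp p$ is the order of the detection boundary. Both results leave constants unspecified, and in both the rank appears as a cost.

BSM plot their search criterion against the candidate date. It has a clear dip when a strong change is present and is nearly flat when there is none. Their simulations raise the rank by one in some settings and by two in others. This suggests a question: *what does the likelihood curve look like on the border between the two pictures, and does the rank of the jump matter there?*

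The border lies where the spectral transition of Baik et al. (2005) leads one to expect it. Our subject is the behavior on and near it. The log-likelihood, as a function of the date, turns out to be a Gaussian field with covariance of order $(m^2/2)\log(1/|x-y|)$. The exponential of such a field defines a nonzero measure precisely when the coefficient is below 2 (Kahane, 1985), so $m=2$ is critical. The main findings are as follows.

(i) For $m=1$ the likelihood ratio for a given date degenerates, but its integral over dates converges. A change that is detectable when its date is known becomes undetectable when it is not.

(ii) For $m=1$ confidence sets for the date can shrink, while confidence intervals cannot.

(iii) For $m\ge2$ consistent detection and dating are possible on the threshold itself.

(iv) At relative distance $\varepsilon$ below the threshold, the optimal error as a fraction of $T$ is of order one for $m=1$ and of order $\varepsilon$ for $m\ge3$. For $m=2$ it is a power of $\varepsilon$ with an arcsine distributed exponent.

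The closest earlier work concerns spiked matrices without a change point. Below the threshold, the log-likelihood ratio is asymptotically Gaussian (Onatski et al., 2013; Johnstone and Onatski, 2020) and decomposes into polynomial statistics (Banerjee and Ma, 2018). Jung et al. (2023) construct tests for several spikes. On the threshold its variance grows like $\log p$ and contiguity fails (Landon, 2020; Johnstone et al., 2021).

Our limit model is a continuous relative of the planted path in a tree, where detection and recovery are possible at the critical amplitude (Arias-Castro et al., 2008; Lev et al., 2015). We analyze it by a version of the spine method (Lyons, 1997). The passage to a chaos measure by truncation in $L^2$ follows the strategy of Webb (2015) for random unitary matrices. To our knowledge, neither a multiplicative chaos limit for a change point posterior nor the dichotomy in $m$ has been obtained before.

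Section 2 sets up the model and treats $m\le1$. Section 3 treats $m\ge2$ and the approach to the threshold. Section 4 allows an unknown background, and Section 5 concludes. All proofs are in the appendices.

**Notation:** $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $A'$ is the transpose. A *frame* is a $p\times r$ matrix with orthonormal columns, and a Haar frame is a uniformly distributed one. We write $[y\pm\delta]$ for $[y-\delta,y+\delta]$, and $\Rightarrow$ for convergence in law. Measures carry the weak topology. Constants $C$ may change from line to line.

## 2 Model Formulation and Detection Procedure

Let $X_0=0$ and
$$X_t=A_1^\star X_{t-1}+\epsilon_t\quad(1\le t\le\tau),\qquad X_t=A_2^\star X_{t-1}+\epsilon_t\quad(\tau<t\le T),$$
with independent $\epsilon_t\sim N(0,I_p)$. The jump $A_2^\star-A_1^\star$ has rank $r$. The motivating case is $A_j^\star=L_j^\star+S^\star$, with a change in the low rank component.

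We index dates on the logit scale:
$$\tau=\tau(x)=\lfloor T/(1+e^{-x})\rfloor,\qquad x\in\mathcal I=[-b,b].$$
An error $\delta$ in $x$ is an error of order $\delta T$ in the date.

Define the *background* $A=\frac\tau TA_1^\star+(1-\frac\tau T)A_2^\star$ and its stationary covariance $\Gamma=\sum_{j\ge0}A^jA'^j$. Write the singular value decomposition of the normalized jump as
$$\sqrt{\frac{\tau(T-\tau)}{Tp}}\,(A_2^\star-A_1^\star)\,\Gamma^{1/2}=U\Lambda V',\qquad \Lambda^2=\operatorname{diag}(\beta_{1,T}\ge\dots\ge\beta_{r,T}).$$
Given $A$ and $\Lambda$, the law of the data is denoted $\mathbb P_{x,U,V}$. The law with constant transition matrix $A$ is $\mathbb P_0$. Procedures may be randomized and may use $A$ and $\Lambda$, but not $U$ or $V$. Section 4 removes the need to know $A$.

The change is *detectable* if some tests satisfy
$$\mathbb P_0(\text{reject})+\sup_{x,U,V}\mathbb P_{x,U,V}(\text{accept})\to0.$$
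It is *locatable* if some estimators satisfy $\sup_{x,U,V}\mathbb P_{x,U,V}(|\widehat x-x|>\delta)\to0$ for every $\delta>0$. Finer accuracy is measured by
$$\pi_T(\delta)=\sup_{\widehat x}\frac1{2b}\int_{\mathcal I}\inf_{U,V}\mathbb P_{x,U,V}(|\widehat x-x|\le\delta)\,dx .$$

### 2.1 Detection Procedure

Let $e_t=X_t-AX_{t-1}$. With $\tau=\tau(x)$, form the CUSUM matrix
$$W(x)=\frac1{\sqrt p}\sum_{t=1}^Tc_x(t)\,e_tX_{t-1}'\Gamma^{-1/2},\qquad c_x(t)=\sqrt{\frac T{\tau(T-\tau)}}\Big(\frac\tau T-\mathbf 1\{t\le\tau\}\Big).$$

For a homogeneous polynomial $f$ in $e=(e_1,\dots,e_T)$, let $:\!f\!:$ be its Wick ordering. This is $f$ minus its projection in $L^2(\mathbb P_0)$ onto polynomials of lower degree. Averaging over independent uniform unit vectors $u,v$, put
$$H_k(x)=\frac1{k!}\,\mathbb E_{u,v}:\!\big(p\,u'W(x)v\big)^k\!:.$$
Define statistics $\widehat Y_k(x)$ by the identity of formal power series
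$$\log\sum_{k\ge0}z^kH_{2k}(x)=\sum_{k\ge1}\Big(\frac{z^k}{\sqrt{2k}}\widehat Y_k(x)-\frac{z^{2k}}{4k}\Big).\tag{1}$$
Each is a polynomial in the data. For example, $\widehat Y_1(x)=2^{-1/2}:\!\|W(x)\|_F^2\!:$. All our procedures use finitely many values $\widehat Y_k(y)$, whose number grows slowly with $T$.

### 2.2 Theoretical Properties

We use the following assumptions.

**(H1)** $p\to\infty$ and $p/T\to0$, with $r$ and $b$ fixed. There are constants $C_A$ and $q\in(0,1)$ with $\|A^j\|_2\le C_Aq^j$ for all $j\ge0$.

**(H2)** $\beta_{i,T}\to\beta_i\in(0,\infty)$ for each $i$. We write $m=\#\{i:\beta_i=1\}$.

**(H3)** For large $T$, $\beta_{1,T}\le1+p^{-1/2}-C_0\sqrt{p/T}$. The constant $C_0$ is chosen in Lemma 3 and depends only on $C_A,q,r,b$.

*Remark 1.* The threshold is $\beta_1=1$. Assumption H3 is automatic when $\beta_1<1$. It always permits $\beta_{1,T}\to1$, and it permits $\beta_{1,T}=1$ when $T\ge C_0^2p^2$. Some condition of this kind is necessary: by Theorem 3 and a diagonal argument, the change is locatable if $\beta_{1,T}$ decreases to 1 slowly enough.

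Let $\xi_1,\xi_2,\dots$ be independent centered stationary Ornstein–Uhlenbeck processes with $\mathbb E\xi_k(x)\xi_k(y)=e^{-k|x-y|}$. In the *Gaussian model* one observes
$$Y_k(x)=\xi_k(x)+a_ke^{-k|x-x^\star|},\qquad a_k=\frac1{\sqrt{2k}}\sum_{i=1}^r\beta_i^k.\tag{2}$$
Under its null law, $Y=\xi$.

**Proposition 1.** *Assume H1 and H2. Let the true locations converge to $x^\star$, and let $U,V$ be arbitrary deterministic frames. Then the finite dimensional distributions of $\widehat Y$ converge to those of $Y$, also along convergent sequences of evaluation points. With no change, the limit is $\xi$. Both statements persist if a deterministic matrix $E$ with $\|E\|_F\to0$ is added to all true transition matrices while $\widehat Y$ is still computed with $A$.*

By the Cameron–Martin formula, the log-likelihood ratio of location $x$ based on $Y_1,\dots,Y_n$ is
$$\ell_n(x)=\sum_{k\le n}\big(a_kY_k(x)-a_k^2/2\big).$$
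Its variance is $s_n=\sum_{k\le n}a_k^2$. When $\beta_1\le1$, its covariance at lag $u$ increases to
$$K(u)=\sum_{k\ge1}a_k^2e^{-k|u|}=-\frac12\sum_{i,j}\log\big(1-\beta_i\beta_je^{-|u|}\big)=\frac{m^2}2\log\frac1{|u|}+O(1),\qquad |u|\le 2b.$$

If also $m\le1$, then $e^K$ is integrable. Under the null law, the measures $e^{\ell_n(x)}dx$ on $\mathcal I$ then form an $L^2$-bounded martingale. Denote its limit by $M$. For $m=1$, $M$ is Kahane's Gaussian multiplicative chaos with parameter $\gamma^2=1/2$.

In the VAR model, take $x$ uniform on $\mathcal I$ and $U,V$ independent Haar frames. Let
$$\mathcal L_T(x)=\mathbb E_{U,V}\frac{d\mathbb P_{x,U,V}}{d\mathbb P_0},\qquad M_T(dx)=\mathcal L_T(x)\,dx.$$
The posterior distribution of $x$ is $M_T/M_T(\mathcal I)$.

**Theorem 1.** *Assume H1–H3 and $m\le1$.*

*(a) Under $\mathbb P_0$, $M_T\Rightarrow M$ and $\limsup_T\mathbb E_0M_T(\mathcal I)^2<\infty$.*

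*(b) When the parameters are drawn from the prior, the posterior converges in law to $M/M(\mathcal I)$, with the law of $M$ reweighted by $M(\mathcal I)/(2b)$.*

*(c) For every $\delta>0$,*
$$\pi_T(\delta)\to\Psi_\beta(\delta):=\frac1{2b}\,\mathbb E_0\sup_yM([y\pm\delta]).$$

The next theorem gives the consequences on the threshold.

**Theorem 2.** *Assume H1–H3 and $m=1$.*

*(a) The change is not detectable. It is detectable if the candidate date is known.*

*(b) $\Psi_\beta(\delta)=\delta^{1/4+o(1)}$ as $\delta\downarrow0$. In particular, the change is not locatable.*

*(c) There are confidence sets for $\tau$ with coverage tending to one and expected cardinality $o(T)$, uniformly in $x,U,V$.*

*(d) The limiting posterior is almost surely atomless and singular with respect to Lebesgue measure.*

*Remark 2.* The hard instances respect the entrywise spikiness bound of BSM. With Haar frames, the entries of the jump are $O_P(\log p/\sqrt{pT})$, well below their level $\sqrt{\log(pT)/T}$.

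## 3 The Case of Multiple Critical Singular Values

**Theorem 3.** *Assume H1 and H2. If $m\ge2$, or if $\beta_1>1$, the change is detectable and locatable.*

*Remark 3.* Neither the spectral nor the Frobenius norm explains the dichotomy. Under H3, a jump with $\beta=(1,0.99,\dots,0.99)$ is not locatable, however large its fixed rank. A jump with $\beta=(1,1)$ is locatable.

The role of $m$ is also visible strictly below the threshold. Fix $\beta$ with $\beta_1=1$, and put $\Psi^\varepsilon=\Psi_{(1-\varepsilon)\beta}$. By Theorem 1, this is the limit of $\pi_T$ when the squared singular values tend to $(1-\varepsilon)\beta$.

**Theorem 4.**

*(a) If $m=1$, then $\Psi^\varepsilon(\delta)\le C\delta^{1/4}$ uniformly in $\varepsilon\in(0,1)$.*

*(b) If $m=2$, then for every $\alpha\in(0,1)$,*
$$\lim_{\varepsilon\downarrow0}\Psi^\varepsilon(\varepsilon^\alpha)=\frac2\pi\arccos\sqrt\alpha.$$

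*(c) If $m\ge3$, then*
$$\lim_{t\to\infty}\liminf_{\varepsilon\downarrow0}\Psi^\varepsilon(t\varepsilon)=1,\qquad\lim_{t\downarrow0}\limsup_{\varepsilon\downarrow0}\Psi^\varepsilon(t\varepsilon)=0.$$

Thus the optimal relative error drops discontinuously at the threshold when $m=1$, and tends to zero continuously when $m\ge2$.

## 4 A Procedure Based on an Estimated Background

The impossibility statements remain true when $A$ is unknown. The procedures need only a consistent pilot estimate, with no rate.

**(H4)** For some $T_0$ with $p\le T_0=o(T)$, an estimator $\widehat A$ based on $X_1,\dots,X_{T_0}$ satisfies $\|\widehat A-A\|_F\to0$ in probability.

**Proposition 2.** *Assume H1, H2 and H4. Compute $\widehat Y$ with $\widehat A$ in place of $A$, from the series*
$$\widetilde X_t=X_{2T_0+t}-\widehat A^tX_{2T_0},\qquad 0\le t\le T-2T_0.$$
*Then $\widehat Y$ has the limits in Proposition 1. Hence all the attainability statements above hold without knowledge of $A$, over any class on which H1 and H4 hold uniformly.*

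*Remark 4.* Since $\|A_1^\star-A\|_F=O(\sqrt{p/T})$, it suffices to estimate $A_1^\star$. So H4 holds whenever the Frobenius error bound of Basu et al. (2019) for low rank plus sparse matrices tends to zero at sample size $T_0$.

## 5 Concluding Remarks

On the spectral threshold, one critical singular value leaves the date spread over a random singular measure, while two determine it. The results concern one change of fixed rank, Gaussian noise, and procedures that know the limiting singular values.

The limits in Theorems 2(b) and 4 are taken after $T\to\infty$, and we prove no rate in $p$ on the threshold. The work of Landon (2020) and Johnstone et al. (2021) suggests that $p^{-1/3}$ plays the part of $\varepsilon$ there, and that H3 can be widened accordingly. We have not proved either statement.

## Appendix A: Auxiliary Lemmas

Throughout, $\eta=\sqrt{p/T}$, $T$ is large, and locations lie in a fixed compact set. By H1, $I\preceq\Gamma\preceq CI$. Under $\mathbb P_{x,U,V}$ the transition matrix at time $t$ is $A+c_x(t)\Theta$, where $\Theta=\sqrt p\,U\Lambda V'\Gamma^{-1/2}$. Direct calculation gives
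$$\sum_tc_x(t)=0,\qquad|c_x(t)|\le CT^{-1/2},\qquad\langle c_x,c_y\rangle=e^{-|\bar x-\bar y|/2},\tag{3}$$
where $\bar x=\log\{\tau(x)/(T-\tau(x))\}=x+O(1/T)$.

Let $\mathcal R$ have blocks $\mathcal R_{ts}=A^{t-1-s}\mathbf 1\{s<t\}$. Then $X_{t-1}=(\mathcal Re)_t$ and $\|\mathcal R\|_2\le C$. Put
$$F_1=I_T\otimes U,\qquad F_2=\mathcal R'(I_T\otimes\Gamma^{-1/2}V),\qquad D=\sqrt p\operatorname{diag}(c_x)\otimes\Lambda,\qquad N=F_1DF_2'.$$
The matrix $N$ is strictly lower triangular, $\|D\|_2\le C\eta$, and $e=Ne+\epsilon$. Hence $e$ is centered Gaussian with covariance $I+G=(I-N)^{-1}(I-N')^{-1}$.

Let $G^0=N+N'$ and $F=[F_1,F_2]$. From $(I-N)^{-1}=I+F_1(I-DF_2'F_1)^{-1}DF_2'$ we obtain
$$G=FBF',\quad G^0=FB^0F',\quad\|B^0\|_2\le C\eta,\quad\|B-B^0\|_2\le C\eta^2.\tag{4}$$
Also $\|F\|_2\le C$ and $\|F\|_F^2\le CT$.

For symmetric $G$, let $\mathcal H_k(G)=\,:\!(e'Ge/2)^k\!:/k!$. We use two standard facts about a standard Gaussian vector $e$; see Janson (1997, Chapter 3) for the Wick calculus.

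**(G1)** If $\|G\|_2<1$, the likelihood ratio of $N(0,I+G)$ is the orthogonal sum $\sum_k\mathcal H_k(G)$. Indeed, both have inner product $\exp(w'Gw/2)$ with $\exp(w'e-\|w\|^2/2)$ for every $w$. The inner product of two such ratios is $\det(I-G\widetilde G)^{-1/2}$.

**(G2)** As formal power series,
$$\mathbb E_0\prod_i\sum_kz_i^k\mathcal H_k(G_i)=\exp\Big\{\sum_{l\ge2}\frac1{2l}\sum_{i_1\ne i_2\ne\dots\ne i_l\ne i_1}z_{i_1}\cdots z_{i_l}\operatorname{tr}(G_{i_1}\cdots G_{i_l})\Big\}.$$
Only cyclically adjacent indices must differ. This is the diagram formula: connected diagrams of quadratic forms are cycles, and Wick ordering forbids edges within one factor.

**Lemma 1.**

*(a) For Haar frames $U,V$ and deterministic $H$, the variable $\|HF\|_F^2$ has sub-exponential norm at most $C\|H\|_F^2/p$.*

*(b) For two parameters $(x,U,V)$ and $(y,\widetilde U,\widetilde V)$, put*
$$\Xi=\eta^2\|F'\widetilde F\|_F^2,\qquad\zeta=p\langle c_x,c_y\rangle\sum_{i,j}\Lambda_{ii}\Lambda_{jj}(U'\widetilde U)_{ij}(V'\widetilde V)_{ij}.$$
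*Each of $\frac12\operatorname{tr}(G^0\widetilde G^0)$, $\frac12\operatorname{tr}(G\widetilde G)$ and $-\frac12\log\det(I-G\widetilde G)$ is within $C_1\eta(1+\Xi)$ of $\zeta$. For independent Haar frames, $\Xi$ has bounded sub-exponential norm.*

*Proof.* (a) The variable is a sum of $2r$ terms $w'\bar Hw$, with $w$ uniform on the sphere, $\bar H\succeq0$ and $\operatorname{tr}\bar H\le C\|H\|_F^2$. Diagonalize $\bar H$ and apply the triangle inequality, using that $pw_1^2$ has bounded sub-exponential norm.

(b) Triangularity gives
$$\tfrac12\operatorname{tr}(G^0\widetilde G^0)=\operatorname{tr}(N\widetilde N')=\sum_tc_x(t)c_y(t)\operatorname{tr}\{\Theta(\mathcal R\mathcal R')_{tt}\widetilde\Theta'\}.$$
Since $\|(\mathcal R\mathcal R')_{tt}-\Gamma\|_2\le Cq^t$, this equals $\zeta+O(\eta^2)$.

With $O=F'\widetilde F$, we have $\operatorname{tr}\{(G\widetilde G)^j\}=\operatorname{tr}\{(BO\widetilde BO')^j\}$. By (4), replacing $B,\widetilde B$ by $B^0,\widetilde B^0$ when $j=1$ costs at most $C\eta^3\|O\|_F^2$. For $j\ge2$ the trace is at most $(C\eta^2)^j\|O\|_F^2$ in absolute value. Summing the series for the logarithm proves the bounds. The last claim follows from (a), conditionally on $F$. ∎

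Put $\mathcal L_{T,k}(x)=\mathbb E_{U,V}\mathcal H_k(G)$, so that $\mathcal L_T=\sum_k\mathcal L_{T,k}$. Define $h_k$ by
$$\sum_kz^kh_k(x)=\exp\sum_j\big(z^{2j}a_j\xi_j(x)-z^{4j}a_j^2/2\big).\tag{5}$$

**Lemma 2.** *Assume H1 and H2, and let $y_{i,T}\to y_i$. Under $\mathbb P_0$, the variables $\mathcal L_{T,k}(y_{i,T})$ converge to $h_k(y_i)$ jointly in law and in all joint moments.*

*Proof.* A product of these variables is an average over independent Haar pairs $(U_i,V_i)$, one for each factor. The generating function of the joint moments is therefore the Haar average of (G2). Each of its coefficients is the mean of a polynomial in finitely many traces.

By (4), a trace of length $l$ has the form $\operatorname{tr}(B_{i_1}O_1\cdots B_{i_l}O_l)$. Each connecting matrix $O$ is some $F_i'F_j$ with $i\ne j$. Bound any two connecting matrices, say $O_1$ and $O_2$, in Frobenius norm and everything else in spectral norm:
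$$|\operatorname{tr}(B_{i_1}O_1\cdots B_{i_l}O_l)|\le C\eta^{l-2}\,(\eta\|O_1\|_F)(\eta\|O_2\|_F).\tag{6}$$
By Lemma 1, this tends to zero in every $L^s$ when $l\ge3$. The terms with $l=2$ are $\sum_{i<j}z_iz_j\zeta_{ij}$, up to errors that also vanish in every $L^s$.

The matrices $\sqrt p\,U_i'U_j$ and $\sqrt p\,V_i'V_j$, $i<j$, have bounded moments and converge jointly to independent standard Gaussian matrices. To see this, condition on the frames of index below $j$, whose columns are asymptotically orthonormal. Then use that a fixed corner of a Haar orthogonal matrix, multiplied by $\sqrt p$, is asymptotically standard Gaussian.

For independent standard normals, $\mathbb Ee^{tgg'}=(1-t^2)^{-1/2}$. So the generating function converges coefficientwise to
$$\prod_{i<j}\prod_{s,t}\big(1-z_i^2z_j^2\beta_s\beta_te^{-|y_i-y_j|}\big)^{-1/2}=\exp\sum_{i<j}\sum_ka_k^2(z_iz_j)^{2k}e^{-k|y_i-y_j|}.$$
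This is the mean of the product of the series (5). The points $y_i$ may repeat, so all joint moments converge. In particular, the terms with odd $k$ tend to zero in $L^2$.

Taking the formal logarithm in (5) expresses $\xi_j$ as a polynomial in $h_2,\dots,h_{2j}$. Apply the same polynomials to the $\mathcal L_{T,2k}$. The resulting variables have Gaussian limiting moments, so they converge in law to the $\xi_j(y_i)$. The inverse map is also polynomial, which gives convergence in law of the $\mathcal L_{T,2k}$. ∎

**Lemma 3.** *Assume H1–H3 and $m\le1$. For large $T$ and all $x\ne y$ in $\mathcal I$,*
$$\mathbb E_0\mathcal L_T(x)\mathcal L_T(y)\le C|x-y|^{-1/2}.$$
*Moreover, $\mathbb E_0\mathcal L_T(x)\mathcal L_T(y)\to e^{K(x-y)}$.*

*Proof.* By (G1), the left side is $\mathbb Ee^\chi$, where $\chi=-\frac12\log\det(I-G\widetilde G)$ and the frames are independent Haar. Using Lemma 1, choose $C_0$ so that $\mathbb E\exp(4C_1\Xi/C_0)\le2$. Put $\kappa=C_0\eta\le1$. For $1\le t\le2$, Hölder's inequality gives
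$$\mathbb Ee^{t\chi}\le\big(\mathbb Ee^{t(1+\kappa)\zeta}\big)^{\frac1{1+\kappa}}\big(\mathbb Ee^{4C_1(1+\Xi)/C_0}\big)^{\frac\kappa{1+\kappa}}\le C\,\mathbb Ee^{t(1+\kappa)\zeta}.$$
The last step uses $\mathbb E\zeta=0$, which makes the first mean at least one.

The matrices $U'\widetilde U$ and $V'\widetilde V$ are independent. Each has density proportional to $\det(I-Q'Q)^{(p-2r-1)/2}$ on $\|Q\|_2<1$ (Eaton, 1989, Chapter 7). Integrating over $\|Q\|_F\le p^{-1/2}$ shows that the normalizing factor is at most $Cp^{r^2/2}$. With $\nu=p^{-1/2}$,
$$-\log\det(I-Q'Q)\ge\|Q\|_F^2+\frac{\|Q\|_F^4}{2r}\ge(1+3\nu)\|Q\|_F^2-\frac92r\nu^2.$$
For large $p$, $(p-2r-1)(1+3\nu)\ge p(1+2\nu)$. So the density is at most $C$ times that of a matrix with independent $N(0,1/\{p(1+2\nu)\})$ entries. With $\omega=(1+\kappa)/(1+2\nu)$, it follows that
$$\mathbb Ee^{t\chi}\le C\prod_{i,j}\big(1-t^2\omega^2\beta_{i,T}\beta_{j,T}e^{-|\bar x-\bar y|}\big)^{-1/2}\tag{7}$$
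whenever all the brackets are positive.

By H3,
$$\omega\beta_{1,T}\le\frac{(1+\kappa)(1+\nu-\kappa)}{1+2\nu}\le1-\frac\nu2.$$
For $t=1$, the bracket with $i=j=1$ is thus at least $1-e^{-\nu-|\bar x-\bar y|}\ge1-e^{-|x-y|}$, because $\nu T\to\infty$. The other brackets stay away from zero because $m\le1$. This proves the bound.

For fixed $x\ne y$, (7) remains bounded for some $t>1$, so $e^\chi$ is uniformly integrable. By Lemma 1 and the Gaussian limit of the overlaps,
$$\chi\Rightarrow e^{-|x-y|/2}\sum_{i,j}\sqrt{\beta_i\beta_j}\,g_{ij}g'_{ij}$$
with independent standard normals. The exponential of this variable has mean $e^{K(x-y)}$. ∎

The last lemma concerns model (2) with $x^\star$ uniform on $\mathcal I$ and general amplitudes $a_k\ge0$. Let $\Psi(\delta)$ be the supremum of $\mathbb P(|\widehat x-x^\star|\le\delta)$ over estimators. When $\sum a_k^2<\infty$, put $M(dx)=e^{\ell_\infty(x)}dx$ and $Z=M(\mathcal I)$. The posterior is $\Pi=M/Z$.

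**Lemma 4.** *Let the amplitudes depend on an integer $J\to\infty$. Suppose that, for a fixed integer $m\ge2$,*
$$a_k^2\le\frac Ck,\qquad\sum_{k>2^J}a_k^2\le C,\qquad\Big|s_{2^j}-\frac{m^2}2j\log2\Big|\le C\quad(0\le j\le J).$$

*(a) If $m=2$, then $Z\to\infty$ in probability. Moreover, $\Psi(\delta_J)\to\frac2\pi\arccos\sqrt\alpha$ whenever $J^{-1}\log_2(1/\delta_J)\to\alpha\in(0,1)$.*

*(b) If $m\ge3$, then $\lim_{t\to\infty}\liminf_J\Psi(t2^{-J})=1$.*

*Proof.* Put $w_j=\ell_{2^j}(x^\star)-j\log2$. For a standard Brownian motion $\mathbb B$, jointly in law,
$$w_j=\mathbb B(s_{2^j})+(m^2/4-1)\,j\log2+O(1).\tag{8}$$
Partition $\mathcal I$ into shells by the distance $u=|x-x^\star|$:
$$\mathcal I_0=\{u>1\},\qquad\mathcal I_j=\{2^{-j}<u\le2^{1-j}\}\ \ (0<j<J),\qquad\mathcal I_J=\{u\le2^{1-J}\}.$$
We claim that for $0\le j\le J$,
$$\mathbb E\big[e^{-w_j}M(\mathcal I_j)\big]\le C,\qquad\mathbb E\big[(e^{w_j}/Z)^{1/2}\big]\le C.\tag{9}$$

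Given $x^\star$, Gaussian integration yields
$$\mathbb Ee^{\ell_\infty(x)-\ell_n(x^\star)}=\exp\sum_{k>n}a_k^2e^{-ku},\qquad\mathbb Ee^{\ell_n(x^\star)-\ell_n(x)}=\exp\Big\{2\sum_{k\le n}a_k^2(1-e^{-ku})\Big\}.$$
Take $n=2^j$. The first expression is bounded on $\mathcal I_j$, which has length at most $C2^{-j}$. This proves the first claim.

The second expression is bounded on an interval $\mathcal J\subset\mathcal I$ of length $b2^{-j}$ containing $x^\star$. Let $Z_j=\int_{\mathcal I}e^{\ell_n}$. Cauchy–Schwarz gives $1/Z_j\le|\mathcal J|^{-2}\int_{\mathcal J}e^{-\ell_n}$, so $\mathbb E[e^{w_j}/Z_j]\le C$. The marginal law of $Y$ has density $Z/(2b)$ with respect to the null law, so $\mathbb E[Z_j/Z]=1$. Another application of Cauchy–Schwarz completes (9).

(a) By (9) and Markov's inequality, with probability $1-O(1/J)$ we have, for all $j$,
$$Z\ge J^{-4}e^{\max_iw_i},\qquad\Pi(\mathcal I_j)\le J^6e^{w_j-\max_iw_i}.$$
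By (8), $w_{\lfloor tJ\rfloor}/\sqrt{2J\log2}$ converges to Brownian motion on $[0,1]$. Its maximum is positive almost surely, so $Z\to\infty$ in probability.

Its maxima over $[0,\alpha]$ and $[\alpha,1]$ are almost surely different. The ball $[x^\star\pm\delta_J]$ contains the shells with $j\ge\log_2(1/\delta_J)+1$ and misses those with $j\le\log_2(1/\delta_J)$. Hence $\Pi([x^\star\pm\delta_J])$ converges in law to the indicator that the Brownian maximum occurs after time $\alpha$. By Lévy's arcsine law, that event has probability $\frac2\pi\arccos\sqrt\alpha$. The same holds with $2\delta_J$.

It remains to note that, for $0<t<1$,
$$\mathbb E\,\Pi([x^\star\pm\delta])\le\Psi(\delta)\le t+\mathbb P\{\Pi([x^\star\pm2\delta])>t\}.\tag{10}$$
For the left inequality, draw $\widehat x$ from the posterior. For the right one, let $\mathcal B=[\widehat x\pm\delta]$. Then $\mathbb P\{x^\star\in\mathcal B,\ \Pi(\mathcal B)\le t\}\le t$, and $x^\star\in\mathcal B$ implies $\mathcal B\subset[x^\star\pm2\delta]$. Let $J\to\infty$ and then $t\downarrow0$.

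(b) The drift in (8) is at least $\frac54\log2>\frac12$ per step. Gaussian tail bounds give $w_j-w_J\le-(J-j)/2+O_P(1)$ uniformly in $j$. Also $e^{w_J}/Z=O_P(1)$ by (9). Therefore
$$\sum_{j\le J-n}\Pi(\mathcal I_j)\le O_P(1)\sum_{j\le J-n}e^{-(J-j)/2}e^{-w_j}M(\mathcal I_j),$$
where the $O_P(1)$ factor does not depend on $n$. The sum on the right has mean at most $Ce^{-n/2}$. Let $n\to\infty$ and use the left side of (10). ∎

## Appendix B: Proofs of Main Theorems

**Proof of Proposition 1.** Write the true transition matrix as $A+\Delta_t$, where $\Delta_t=E+c_x(t)\Theta$. Put $\rho_T=\eta+\|E\|_F$. Then $e=(I-N_0)^{-1}\epsilon$ with $N_0=\operatorname{diag}(\Delta_t)\mathcal R$. Its covariance $I+G_0$ satisfies
$$\|G_0\|_2\le C\rho_T,\qquad\|G_0\|_F\le C\rho_T\sqrt T.$$

For $i\ge1$, let $G_i$ be the matrix $G^0$ at location $y_{i,T}$, with $r=1$, $\Lambda=1$ and uniform unit vectors $u_i,v_i$. Then $e'G_ie/2=p\,u_i'W(y_{i,T})v_i$, so $H_k(y_{i,T})=\mathbb E_{u_i,v_i}\mathcal H_k(G_i)$. By (G1), the joint moments of the $H_k$ are generated by (G2) with one extra index $0$ and $z_0=1$. Each coefficient is a finite sum, because two indices $0$ cannot be adjacent.

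*Cycles of length at least three.* Absorb each $G_0$ into a connecting matrix $F_i'G_0F_j$. By Lemma 1(a),
$$\eta\|F_i'G_0F_j\|_F\le C\eta\|G_0F_j\|_F=O(\rho_T)$$
in every $L^s$. Apply (6), with $l\ge2$ now counting the nonzero indices. If $l\ge3$, the factor $\eta^{l-2}$ vanishes. If $l=2$, one connecting matrix contains $G_0$. In both cases the trace tends to zero in every $L^s$.

*Cycles of length two.* Those with two nonzero indices are as in Lemma 2. Since $\operatorname{tr}G_i=0$, the others are
$$\tfrac12\operatorname{tr}(G_0G_i)=p\,u_i'\,\mathbb EW(y_{i,T})\,v_i,\qquad\mathbb EW(y)=p^{-1/2}\sum_tc_y(t)\Delta_t\Sigma_{t-1}\Gamma^{-1/2},$$
where $\Sigma_t=\operatorname{Cov}(X_t)$.

In the norm $\sup_jq^{-j}\|A^jw\|$, the matrix $A+\Delta$ contracts by the factor $q+C_A\|\Delta\|_2$. So products of $j$ matrices sufficiently close to $A$ have spectral norm at most $C_Aq_1^j$, with $q_1=(1+q)/2$. Let $\Gamma_E$ be the stationary covariance for $A+E$. Iterating the covariance recursions gives
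$$\|\Sigma_t-\Gamma_E\|_2\le C(\eta+q_1^t),\qquad\|\Gamma_E-\Gamma\|_2\le C\|E\|_2.$$
Because $\sum_tc_y(t)=0$, we may subtract $\Gamma_E$ from $\Sigma_{t-1}$ in the part of $\mathbb EW(y)$ containing $E$. That part then has Frobenius norm at most
$$C(pT)^{-1/2}\|E\|_F(T\eta+1)\le C\|E\|_F.$$
In the other part, replacing $\Sigma_{t-1}$ by $\Gamma$ costs $O(\rho_T)$. Thus
$$\|\mathbb EW(y)-\langle c_x,c_y\rangle U\Lambda V'\|_F\to0.$$
This error is negligible, since $p\,u_i'Hv_i$ has $L^s$ norm at most $C_s\|H\|_F$ for deterministic $H$.

*The limit.* The Gaussian limit of the overlaps in Lemma 2 holds equally when the first frames are deterministic. So the generating function converges coefficientwise to
$$\prod_{1\le i<j}\big(1-z_i^2z_j^2e^{-|y_i-y_j|}\big)^{-1/2}\prod_{i\ge1}\prod_{s=1}^r\big(1-z_i^2\beta_se^{-|y_i-x^\star|}\big)^{-1/2}.$$
By (2), this equals
$$\mathbb E\prod_i\exp\sum_k\Big(\frac{z_i^{2k}}{\sqrt{2k}}Y_k(y_i)-\frac{z_i^{4k}}{4k}\Big).$$
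By (1), all joint moments of $\widehat Y$ therefore converge to those of the Gaussian field $Y$, which gives convergence in law. The case of no change is $\Theta=0$. ∎

**Proof of Theorem 1.** (a) The moment bound follows by integrating Lemma 3. Let $\phi$ be continuous on $\mathcal I$. Lemma 2 holds along all convergent sequences of points, so $\mathbb E_0\mathcal L_{T,k}(x)\mathcal L_{T,k}(y)$ converges uniformly to a continuous kernel. Approximation by Riemann sums in $L^2$ then gives, for fixed $n$,
$$\sum_{k\le n}\int\phi\,\mathcal L_{T,k}\Rightarrow\sum_{k\le n}\int\phi\,h_k.$$
By orthogonality, Lemma 3 and dominated convergence, the second moment of the omitted part of $\int\phi\,dM_T$ tends to
$$\iint\phi(x)\phi(y)\Big\{e^{K(x-y)}-\sum_{k\le n}\mathbb Eh_k(x)h_k(y)\Big\}\,dx\,dy.$$
The covariances are nonnegative and sum to $e^{K(x-y)}$, so this tends to zero as $n\to\infty$.

Next, $\sum_k\int\phi h_k=\int\phi\,dM$. Indeed, both sides are rearrangements of the square summable orthogonal series with terms
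$$\int\phi(x)\prod_j\frac{a_j^{n_j}}{n_j!}\mathrm{He}_{n_j}(\xi_j(x))\,dx,$$
where $(n_j)$ ranges over finitely supported sequences and $\mathrm{He}_n$ are the Hermite polynomials. Hence $\int\phi\,dM_T\Rightarrow\int\phi\,dM$ for every continuous $\phi$. This is equivalent to $M_T\Rightarrow M$ (Kallenberg, 2002, Theorem 16.16).

(b) For bounded continuous $f$, the mean of $f$ at the posterior is
$$(2b)^{-1}\mathbb E_0\big[M_T(\mathcal I)f(M_T/M_T(\mathcal I))\big].$$
The integrand, taken to be zero at the zero measure, is continuous in $M_T$. It is uniformly integrable by (a), so the means converge.

(c) For $\delta\le1$, cover $\mathcal I$ by $O(1/\delta)$ intervals of length $4\delta$ such that every set $[y\pm\delta]\cap\mathcal I$ lies in one of them. Since $e^{K(u)}\le C|u|^{-1/2}$, the $M$-mass of each has second moment at most $C\delta^{3/2}$. Bounding the maximum by the root of the sum of squares gives
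$$\mathbb E_0\sup_yM([y\pm\delta])\le C\delta^{1/4}.\tag{11}$$
In particular, $M$ is atomless.

Replacing the infimum over frames by the Haar average yields
$$\pi_T(\delta)\le(2b)^{-1}\mathbb E_0\sup_yM_T([y\pm\delta]).$$
This functional is continuous at atomless measures, so (a) gives $\limsup\pi_T(\delta)\le\Psi_\beta(\delta)$.

Conversely, in the Gaussian model the joint law of $(x^\star,Y)$ is $(2b)^{-1}M(dx)$ times the null law. By the martingale property this holds for $Y_1,\dots,Y_n$ for every $n$, and hence for $Y$. So $\Psi_\beta(\delta)$ is the optimal success probability in that model. Since $M$ is atomless, it is unchanged if success means $|\widehat x-x^\star|<\delta$.

Call a rule *elementary* if it is a bounded continuous function of finitely many values $Y_k(y)$. Every bounded rule is a limit in probability of elementary ones. For elementary $g$, Proposition 1 and Fatou's lemma, applied to $g(\widehat Y)$, give
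$$\liminf_T\pi_T(\delta)\ge\mathbb P(|g(Y)-x^\star|<\delta).$$
Taking the supremum over $g$ completes the proof. ∎

**Proof of Theorem 2.** Here $s_n=\frac12\log n+O(1)$. Let $\widehat\ell_n$ be $\ell_n$ computed from $\widehat Y$.

(a) By Cauchy–Schwarz and Theorem 1(a), a test of size $t$ has average power at most $C\sqrt t$ under the prior. So the change is not detectable. If $x$ is known, reject when $\widehat\ell_n(x)>0$. By Proposition 1, both error probabilities tend to $\Phi(-\sqrt{s_n}/2)$, where $\Phi$ is the standard normal distribution function. Let $n$ grow slowly with $T$.

(b) The upper bound is (11). For the lower bound, fix $\alpha\in(0,1)$, and put $J=\lceil\alpha^{-1}\log_2(1/\delta)\rceil$ and $n=2^J$. The doubled amplitudes $2a_k\mathbf 1\{k\le n\}$ satisfy Lemma 4 with $m=2$. In that model, some estimator based on $Y_1,\dots,Y_n$ is within $\delta$ of $x^\star$ with probability at least $c(\alpha)>0$, for small $\delta$.

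On $(x^\star,Y_1,\dots,Y_n)$, the density of the original model with respect to the doubled one is
$$\exp\Big\{-\sum_{k\le n}a_k\big(Y_k(x^\star)-2a_k\big)-s_n/2\Big\}.$$
Under the doubled model the sum is $N(0,s_n)$. So, for a suitable $C(\alpha)$, the same estimator succeeds in the original model with probability at least
$$\tfrac12c(\alpha)\exp\{-s_n/2-C(\alpha)\sqrt{s_n}\}=\delta^{1/(4\alpha)+o(1)}.$$
Let $\alpha\uparrow1$.

(c) Take the set $\{x\in\mathcal I:\widehat\ell_n(x)>0\}$. By Proposition 1, its coverage tends uniformly to $\Phi(\sqrt{s_n}/2)$. The upper limit of its worst case expected length is at most
$$\int_{-2b}^{2b}\Phi\Big(\frac{K(u)-s_n/2}{\sqrt{s_n}}\Big)du,$$
which tends to zero as $n\to\infty$. Membership depends on $x$ only through $\tau(x)$. Each date, except the two extreme ones, corresponds to an interval of length at least $4/T$. Letting $n$ grow slowly proves the claim.

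(d) The absence of atoms follows from (11). By the calculation in (c), the sets $\{\ell_n>0\}$ have expected posterior mass tending to one and expected length tending to zero. Along a fast enough subsequence, their upper limit almost surely has posterior mass one and length zero. ∎

**Proof of Theorem 3.** In either case, $a_k\ge\sqrt{2/k}$ for all $k\ge k_0$, for some $k_0$. An observer can lower any amplitude by replacing $Y_k$ with $tY_k+\sqrt{1-t^2}\,\xi_k'$, where $0\le t\le1$ and $\xi'$ is an independent copy of $\xi$. So the Bayes risks are no larger than for the amplitudes $\sqrt{2/k}\,\mathbf 1\{k_0\le k\le2^J\}$.

Apply Lemma 4(a) to these amplitudes, on the interval $[-2b,2b]$. The variable $Z$ has fixed mean under the null law and diverges under the alternative. Hence, for any $\delta>0$, there are an elementary estimator $g$ with $\mathbb P(|g-x^\star|\ge\delta)<\delta$ and an elementary $[0,1]$-valued test whose size and average type II error are below $\delta$.

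To make these bounds uniform in the date, draw $\sigma$ uniformly from $\mathcal I$ and put
$$\widehat x=\sigma+g\big(\widehat Y(\sigma+\cdot)\big).$$
For every $x^\star\in\mathcal I$, the density of $x^\star-\sigma$ is at most twice the uniform density on $[-2b,2b]$. Stationarity and Proposition 1, applied along convergent subsequences of locations, give
$$\limsup_T\sup_{x,U,V}\mathbb P_{x,U,V}(|\widehat x-x|\ge\delta)\le2\delta.$$
The shifted test likewise has limiting size at most $\delta$ and worst case type II error at most $2\delta$. Let $\delta$ decrease slowly with $T$. ∎

**Proof of Theorem 4.** Part (a) is (11), since $K$ increases with $\beta$. For the other parts, the amplitudes satisfy
$$a_k^2=(1-\varepsilon)^{2k}\frac{(m+\vartheta_k)^2}{2k},\qquad\vartheta_k=\sum_{i>m}\beta_i^k,$$
and $\vartheta_k$ decays geometrically. Also $\sum_{k\le n}\{1-(1-\varepsilon)^{2k}\}/k\le2n\varepsilon$. So Lemma 4 applies with $J=\lceil\log_2(1/\varepsilon)\rceil$. This proves (b) and the first limit in (c).

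The Kullback–Leibler divergence between locations $x$ and $y$ in the Gaussian model is
$$\sum_ka_k^2(1-e^{-k|x-y|})\le C|x-y|/\varepsilon.$$
For $t\le1$ and small $\varepsilon$, divide $\mathcal I$ into equal cells of length between $\sqrt t\,\varepsilon/2$ and $\sqrt t\,\varepsilon$. By Pinsker's inequality, replacing each law by the law at the center of its cell changes any probability by at most $Ct^{1/4}$. After this replacement the data carry no information about the position within a cell, so an estimator is within $t\varepsilon$ of $x^\star$ with probability at most $4\sqrt t$. Hence $\Psi^\varepsilon(t\varepsilon)\le Ct^{1/4}$. ∎

**Proof of Proposition 2.** Let $A_{(t)}$ be the true transition matrix at time $2T_0+t$. Then $\widetilde X_0=0$ and
$$\widetilde X_t=A_{(t)}\widetilde X_{t-1}+\epsilon_{2T_0+t}+\mu_t,\qquad\mu_t=(A_{(t)}-\widehat A)\widehat A^{t-1}X_{2T_0}.$$
By the stability argument in Proposition 1, $\widehat A$ satisfies H1 with $q_1$ in place of $q$, with probability tending to one.

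Write $X_{2T_0}=(A_1^\star)^{T_0}X_{T_0}+R$. The first term has norm $O_P(q_1^{T_0}\sqrt p)=o_P(1)$. The vector $R$ is independent of $\widehat A$, and its covariance has bounded spectral norm. Therefore
$$\sum_t\|\mu_t\|^2=O_P\big\{(\|\widehat A-A\|_F+\eta)^2\big\}=o_P(1).$$
Conditionally on $X_1,\dots,X_{2T_0}$, deleting the $\mu_t$ thus changes the law by $o_P(1)$ in total variation.

The remaining model is that of Proposition 1 with background $\widehat A$, where $E$ is the time average of the $A_{(t)}$ minus $\widehat A$. We have $\|E\|_F=o_P(1)$. The limits of the location and of the singular values are unchanged, because $T_0=o(T)$ and the stationary covariance of $\widehat A$ differs from $\Gamma$ by $o_P(1)$ in spectral norm. Proposition 1 holds along every deterministic sequence with these properties, so it applies conditionally. All attainability proofs used the data only through that proposition. ∎
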